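\documentclass[final]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{Theorem}{Theorem}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Hs}{{\mathcal H}}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Nesterov's $o(1/k^2)$ rate is uniform on compact sets]{The $o(1/k^{2})$ rate of Nesterov's accelerated forward-backward method is uniform on compact sets of initial points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Convex optimization, Nesterov method, uniform convergence, almost-orbits, strong convergence}

\begin{abstract}
With damping parameter $\alpha>3$, the accelerated forward-backward method minimizes a convex function on a Hilbert space at the rate $o(k^{-2})$, from each initial point. We show that the sets of initial points on which this rate is uniform, for every problem, are exactly the relatively compact ones. We also show that the iterates depend continuously on the initial point, uniformly in $k$. The proof rests on a two-sided comparison, on each individual problem, between $k$ accelerated steps and $k^2$ ordinary forward-backward steps. As a consequence, the accelerated method converges strongly from every initial point if, and only if, the ordinary one does. The condition $\alpha>3$ is sharp: for $\alpha=3$, we construct an even function on which acceleration destroys strong convergence.
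\end{abstract}

\maketitle

\section*{Introduction}

We are concerned with the minimization of a sum $\Theta=\Psi+\Phi$ over a real Hilbert space $\Hs$, by a method with step size $s$, under the following hypothesis:

\begin{itemize}
\item[(H)] $\Psi:\Hs\to\R\cup\{+\infty\}$ is convex, proper and lower-semicontinuous; $\Phi:\Hs\to\R$ is convex and has an $L$-Lipschitz gradient; $S=\argmin\Theta$ is nonempty; and $0<s\le 1/L$.
\end{itemize}

The {\it forward-backward} method iterates the nonexpansive operator $T=\prox_{s\Psi}\circ(I-s\nabla\Phi)$. Its accelerated version goes back to Nesterov \cite{Nes} and to Beck and Teboulle \cite{BT}. It starts from $x_0=x_1=x\in\Hs$ and computes, for $k\ge1$,
\begin{equation}\label{algo}
\left\{
\begin{array}{rcl}
y_k&=&x_k+\frac{k-1}{k+\alpha-1}(x_k-x_{k-1})\\
\rule{0pt}{15pt}
x_{k+1}&=&Ty_k.
\end{array}\right.
\end{equation}
For $\alpha>3$, the series $\sum k(\Theta(x_k)-\min\Theta)$ is finite and the iterates converge weakly \cite{CD,SBC,ACPR}. Weak convergence for $\alpha=3$ was obtained much later, in \cite{JR,BFN}. Attouch and Peypouquet \cite{AP} proved that
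\begin{equation}\label{E:AP}
\Theta(x_k)-\min\Theta=o(k^{-2})\qquad\hbox{and}\qquad\|x_{k+1}-x_k\|=o(k^{-1})
\end{equation}
when $\alpha>3$; see \cite{May} for continuous time. No explicit rate better than $k^{-2}$ holds for all problems, even on the real line \cite{YDD}; see also \cite{SW}.

In this paper we fix the problem and let the initial point vary. The classical $\mathcal O(k^{-2})$ bound is uniform on bounded sets, whereas \eqref{E:AP} is a statement about one sequence at a time. {\it On which sets of initial points is \eqref{E:AP} uniform?}

The usual ways of passing from pointwise to uniform convergence are not available. The maps $x\mapsto x_k$ are not nonexpansive, and nearby runs of Nesterov's method can separate exponentially fast \cite{AK}. The energy used in \cite{AP} contains the squared distance to a fixed minimizer, so it tends to zero only if the iterates converge in norm, and this may fail \cite{Weak}. It is therefore conceivable that points arbitrarily close to $x$ produce, at later and later times, values of $k^2(\Theta(x_k)-\min\Theta)$ bounded away from zero. We prove that this does not happen.

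\begin{Theorem}\label{T:uniform}
Assume {\rm(H)} and let $\alpha>3$. If $B\subset\Hs$ is relatively compact, the sequences generated by \eqref{algo} satisfy
\begin{equation}\label{E:uniform}
\lim_{k\to\infty}\,\sup_{x\in B}\,k^2\big(\Theta(x_k)-\min\Theta\big)=0\qquad\hbox{and}\qquad\lim_{k\to\infty}\,\sup_{x\in B}\,k\|x_{k+1}-x_k\|=0.
\end{equation}
Moreover, the maps $x\mapsto x_k$ are equicontinuous: if $(x_k')$ is the sequence issued from $x'$, then $\sup_k\|x_k'-x_k\|\to0$ as $x'\to x$.

Conversely, if $B$ is not relatively compact, then for each $s>0$ there exist $\Psi$ and $\Phi$ satisfying {\rm(H)} for which the first equality in \eqref{E:uniform} is false.
\end{Theorem}

The idea is to replace the fixed minimizer in the energy by an anchor that travels along an orbit of $T$. If the anchor travels slowly, the ordinary method controls the accelerated one. If it travels fast, the control goes the other way. This gives a comparison between the two methods on each individual problem.

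\begin{Theorem}\label{T:compare}
Assume {\rm(H)}, let $\alpha>3$, and let $(x_k)$ be generated by \eqref{algo}.
\begin{itemize}
\item[(i)] If $x\in\dom\Psi$ and $V(x)=\sum_{n\ge0}\big(\Theta(T^nx)-\min\Theta\big)$, then
$$\frac{V(x)}{340}\le\sum_{k=1}^\infty k\big(\Theta(x_k)-\min\Theta\big)\le CV(x)
\quad\hbox{and}\quad\sup_{k\ge1}\big\|x_k-T^{k^2-1}x\big\|^2\le CsV(x),$$
where $C$ depends only on $\alpha$.
\item[(ii)] For every $x\in\Hs$, we have $\displaystyle\lim_{K\to\infty}\ \sup_{k\ge K}\big\|x_k-T^{k^2-K^2}x_K\big\|=0$.
\end{itemize}
\end{Theorem}

Part (i) determines, up to constant factors, the series that is bounded from above in \cite[Fact 3]{AP}. Part (ii) says that, on the time scale $k^2$, the accelerated sequence is an {\it almost-orbit} of $T$ in the sense of Miyadera and Kobayasi \cite{MK}. The use of such a property to transfer convergence between systems is classical: see \cite{Pas,Gul} for the proximal point algorithm, and \cite{AlvPey} for an abstract theory. A quadratic change of time in steepest descent, followed by averaging, is used in \cite{ABN} to derive other inertial systems. We do not know of an earlier comparison of this kind for algorithm \eqref{algo} itself.

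We deduce that, for $\alpha>3$, algorithm \eqref{algo} converges strongly from every initial point exactly when the forward-backward method does (Theorem \ref{T:strong}). Strong convergence had been studied case by case. There are sufficient conditions for the continuous-time system in \cite{ACPR}, positive results for quadratic problems in \cite{MPV,BBGM}, which also cover $\alpha=3$, and the counterexample in \cite{Weak}. For $\alpha=3$ the equivalence is false, as are \eqref{E:uniform} and Theorem \ref{T:compare} (see Theorem \ref{T:three}). The last subsection deals with inexact computations.

\section{Main results}

We assume (H) and, except in Subsection \ref{S:three}, that $\alpha>3$. The letter $C$ stands for constants that depend only on $\alpha$. We write
$$\theta(w)=s\big(\Theta(w)-\min\Theta\big).$$
All our estimates come from the standard descent inequality (see \cite{BT,CD,AP})
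\begin{equation}\label{E:descent}
\theta(Ty)+\tfrac12\|Ty-w\|^2\le\theta(w)+\tfrac12\|y-w\|^2\qquad\hbox{for all }y,w\in\Hs.
\end{equation}

\subsection{Energy estimates with a moving anchor}

Let $(x_k)$ be generated by \eqref{algo}. Fix $K\ge1$ with $x_K\in\dom\Psi$, which is automatic if $K\ge2$. For $k\ge K$, set
$$\theta_k=\theta(x_k),\qquad v_k=x_k-x_{k-1},\qquad W_k=\theta_k+\tfrac12\|v_k\|^2,\qquad M_k=k^2W_k.$$
The quantity to be controlled is the remainder
$$R_K=\sup_{k\ge K}M_k+\sum_{k\ge K}kW_k,$$
which is nonincreasing in $K$.

We first recall two estimates from \cite{CD,AP}, in the form that we need. With $y=y_k$ and $w=x_k$, inequality \eqref{E:descent} reads
\begin{equation}\label{E:W}
W_{k+1}\le\theta_k+\frac12\Big(\frac{k-1}{k+\alpha-1}\Big)^2\|v_k\|^2.
\end{equation}
Hence $M_{k+1}\le(k+1)^2\theta_k+\frac12(k-1)^2\|v_k\|^2\le M_k+3k\theta_k-\frac k2\|v_k\|^2$, that is,
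\begin{equation}\label{E:M}
M_{k+1}+kW_k\le M_k+4k\theta_k.
\end{equation}
Summation gives:

\begin{fact}\label{F:mech}
$R_K\le2M_K+8\sum_{k\ge K}k\theta_k$.
\end{fact}

Next, let
$$t_k=\frac{k+\alpha-1}{\alpha-1},\qquad z_k=x_k+\frac{k-1}{\alpha-1}v_k,\qquad\gamma=\frac{\alpha-3}{(\alpha-1)^2}\in\big(0,\tfrac18\big].$$
For $k\ge1$ we have
\begin{equation}\label{E:elementary}
t_{k-1}\le k,\qquad t_k\le\tfrac12(2k+1),\qquad t_k(t_k-1)\le t_{k-1}^2-\gamma k,\qquad\|z_k-x_k\|\le\tfrac k2\|v_k\|.
\end{equation}
Given $u\in\dom\Psi$, take $y=y_k$ and $w=(1-t_k^{-1})x_k+t_k^{-1}u$ in \eqref{E:descent}. Then $t_k(y_k-w)=z_k-u$ and $t_k(x_{k+1}-w)=z_{k+1}-u$. Multiplying by $t_k^2$, and using the convexity of $\theta$ and \eqref{E:elementary}, we get
\begin{equation}\label{E:fixed}
t_k^2\theta_{k+1}+\tfrac12\|z_{k+1}-u\|^2+\gamma k\theta_k\le t_{k-1}^2\theta_k+\tfrac12\|z_k-u\|^2+t_k\theta(u).
\end{equation}

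We now let $u$ move. Call $(u_n)_{n\ge0}$ a {\it descent sequence} if $u_0\in\dom\Psi$ and
\begin{equation}\label{E:ds}
\theta(u_{n+1})+\tfrac12\|u_{n+1}-w\|^2\le\theta(w)+\tfrac12\|u_n-w\|^2\qquad\hbox{for all }n\ge0,\ w\in\Hs.
\end{equation}
Orbits of $T$ issued from $\dom\Psi$ are descent sequences, and so are constant sequences in $S$. The choice $w=u_n$ shows that $\theta(u_n)$ is nonincreasing. The choice $w=x^*\in S$ shows that $\|u_n-x^*\|$ is nonincreasing, and that
\begin{equation}\label{E:V}
\sum_{n\ge1}\theta(u_n)\le\tfrac12\dist(u_0,S)^2.
\end{equation}

Fix a descent sequence and a {\it clock}, by which we mean integers $(n_k)_{k\ge K}$ such that
$$n_K=0\qquad\hbox{and}\qquad0\le m_k:=n_{k+1}-n_k\le3k.$$
Write
$$\bar u_k=u_{n_k},\qquad\psi_k=\theta(\bar u_k),\qquad\sigma_k=\sum_{n_k<n\le n_{k+1}}\theta(u_n)\ \ge\ m_k\psi_{k+1}.$$
Adding $m_k$ consecutive inequalities \eqref{E:ds}, we obtain, for $w\in\dom\Psi$,
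\begin{equation}\label{E:block}
\sigma_k+\tfrac12\|\bar u_{k+1}-w\|^2\le m_k\theta(w)+\tfrac12\|\bar u_k-w\|^2.
\end{equation}
For $w=\bar u_k$, this gives
\begin{equation}\label{E:step}
\|\bar u_{k+1}-\bar u_k\|^2\le2m_k(\psi_k-\psi_{k+1})\le6k(\psi_k-\psi_{k+1}).
\end{equation}
We cannot take $w=z_k$, since $\theta(z_k)$ may be infinite. We take $w=x_k$ instead, and expand the squares, to get
\begin{equation}\label{E:move}
\sigma_k+\tfrac12\|z_k-\bar u_{k+1}\|^2\le m_k\theta_k+\tfrac12\|z_k-\bar u_k\|^2+\langle z_k-x_k,\bar u_k-\bar u_{k+1}\rangle.
\end{equation}
The last term involves the velocities of the two sequences, but not the distance between them. For any $\delta>0$, Young's inequality, \eqref{E:elementary} and \eqref{E:step} yield
\begin{align*}
\langle z_k-x_k,\bar u_k-\bar u_{k+1}\rangle
&\le\frac{\delta k}2\|v_k\|^2+\frac k{8\delta}\|\bar u_{k+1}-\bar u_k\|^2
\le\delta kW_k+\frac{k^2}\delta(\psi_k-\psi_{k+1})\\
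&=\delta kW_k+\frac1\delta\Big[k^2\psi_k-(k+1)^2\psi_{k+1}+(2k+1)\psi_{k+1}\Big].
\end{align*}
This leads us to define
$$\mathcal E_k=t_{k-1}^2\theta_k+\frac12\|z_k-\bar u_k\|^2+\frac{k^2}\delta\psi_k.$$
Adding \eqref{E:move} to \eqref{E:fixed}, written for $u=\bar u_{k+1}$, we arrive at our main inequality:
\begin{equation}\label{E:main}
\mathcal E_{k+1}+\gamma k\theta_k+\sigma_k\le\mathcal E_k+m_k\theta_k+\delta kW_k+\Big(\frac12+\frac1\delta\Big)(2k+1)\psi_{k+1}.
\end{equation}
By \eqref{E:elementary}, the initial energy satisfies
\begin{equation}\label{E:initial}
\mathcal E_K\le M_K+\max\{1,\delta^{-1}\}D,\qquad\hbox{where}\quad D=\|x_K-u_0\|^2+K^2\theta(u_0).
\end{equation}

We use \eqref{E:main} with two different clocks. The {\it fast} one is $n_k=k^2-K^2$, with $\delta=4$. Here $m_k=2k+1\le3k$, so the last term in \eqref{E:main} is at most $\frac34\sigma_k$, and
\begin{equation}\label{E:fast}
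\mathcal E_{k+1}+\tfrac14\sigma_k\le\mathcal E_k+7kW_k.
\end{equation}
In view of \eqref{E:initial}, both $\sup_k\mathcal E_k$ and $\frac14\sum_{n\ge1}\theta(u_n)$ are at most $D+7R_K$. Since
$$\|x_k-\bar u_k\|^2\le2\|z_k-\bar u_k\|^2+2\|z_k-x_k\|^2\le4\mathcal E_k+M_k,$$
we have proved:

\begin{fact}\label{F:fast}
For every descent sequence,
$$\sum_{n\ge1}\theta(u_n)\le4D+29R_K\qquad\hbox{and}\qquad\sup_{k\ge K}\|x_k-u_{k^2-K^2}\|^2\le4D+29R_K.$$
In particular, if $u_0=x_K$, then $D\le R_K$, and both quantities are at most $33R_K$.
\end{fact}

The {\it slow} clock is given by $m_k=\lfloor\gamma k/2\rfloor$, with $\delta=\gamma/16$. Multiply \eqref{E:M} by $\gamma/8$ and add it to \eqref{E:main}. The terms $m_k\theta_k$ and $\frac\gamma2k\theta_k$ on the right are absorbed by $\gamma k\theta_k$ on the left. Thus $\mathcal F_k=\mathcal E_k+\frac\gamma8M_k$ satisfies
\begin{equation}\label{E:slow}
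\mathcal F_{k+1}+\frac\gamma{16}kW_k\le\mathcal F_k+Ck\psi_{k+1}.
\end{equation}
If $k\ge2/\gamma$, then $m_k\ge\gamma k/4$, and so $k\psi_{k+1}\le4\sigma_k/\gamma$. For the remaining indices we use $\psi_{k+1}\le\theta(u_0)\le D$. Therefore
$$\sum_{k\ge K}k\psi_{k+1}\le C\Big(D+\sum_{n\ge1}\theta(u_n)\Big).$$
Summing \eqref{E:slow} and using \eqref{E:initial}, we obtain the reverse estimate:

\begin{fact}\label{F:slow}
For every descent sequence, $\displaystyle R_K\le C\Big(M_K+D+\sum_{n\ge1}\theta(u_n)\Big)$.
\end{fact}

A constant sequence in $S$ gives $R_2<+\infty$. Then $\sum M_k/k$ converges, so $\liminf M_k=0$. By Fact \ref{F:mech} and the monotonicity of $R_K$, we recover the theorem of \cite{AP}:

\begin{fact}\label{F:zero}
$\lim_{K\to\infty}R_K=0$.
\end{fact}

\noindent{\bf Proof of Theorem \ref{T:compare}.} For (i), take $K=1$ and $u_n=T^nx$. Since $v_1=0$, we have $M_1=D=\theta(x)$. Fact \ref{F:slow} gives
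$$\sum_{k\ge1}k\theta_k\le R_1\le CsV(x),$$
and then Fact \ref{F:fast} gives $\|x_k-T^{k^2-1}x\|^2\le33R_1\le CsV(x)$. On the other hand, Facts \ref{F:fast} and \ref{F:mech} give
$$sV(x)\le\theta(x)+33R_1\le34R_1\le340\sum_{k\ge1}k\theta_k.$$
Part (ii) follows from Fact \ref{F:fast}, with $u_n=T^nx_K$, and Fact \ref{F:zero}.\hfill$\blacksquare$

\begin{remark}
By \eqref{E:V}, $sV(x)\le\theta(x)+\frac12\dist(x,S)^2$. The upper bound in \cite[Fact 3]{AP} has the order of this right-hand side, which can be much larger than $sV(x)$. Along an orbit of $T$ that does not converge strongly, $V$ tends to zero while the distance to $S$ does not.
\end{remark}

\subsection{From pointwise to uniform $o(k^{-2})$}

Facts \ref{F:fast} and \ref{F:slow} allow us to compare two accelerated sequences through a single orbit of $T$.

\medskip

\noindent{\bf Proof of Theorem \ref{T:uniform}.} Fix $x\in\Hs$ and $K\ge2$, and let $u_n=T^nx_K$. We mark with a prime the quantities associated with another initial point $x'$, always with this same descent sequence.

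For each fixed $k\ge2$, we have $x_k'\to x_k$ and $\theta_k'\to\theta_k$ as $x'\to x$. For the second assertion, note that $w\mapsto\Psi(\prox_{s\Psi}w)$ is continuous: it is the Moreau envelope of $\Psi$ minus $\frac1{2s}\|w-\prox_{s\Psi}w\|^2$. It follows that
$$M_K'\to M_K\le R_K\qquad\hbox{and}\qquad D'=\|x_K'-x_K\|^2+K^2\theta_K\to K^2\theta_K\le R_K.$$
Fact \ref{F:fast}, applied to $(x_k)$, gives $\sum_{n\ge1}\theta(u_n)\le33R_K$. Fact \ref{F:slow}, applied to $(x_k')$, then gives
\begin{equation}\label{E:usc}
\limsup_{x'\to x}R_K'\le CR_K,
\end{equation}
with $C$ independent of $K$.

Let $\varepsilon>0$. By \eqref{E:usc} and Fact \ref{F:zero}, each $x$ has a neighborhood, and an index $K$, such that $R_K'<\varepsilon$ on that neighborhood. Finitely many of these neighborhoods cover the closure of $B$. Since the remainders are nonincreasing in $K$, we conclude that $\sup_{x\in B}R_K\to0$. This proves \eqref{E:uniform}.

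Now apply the second estimate of Fact \ref{F:fast} to both sequences, and use \eqref{E:usc}. The triangle inequality gives
$$\limsup_{x'\to x}\ \sup_{k\ge1}\|x_k'-x_k\|^2=\limsup_{x'\to x}\ \sup_{k\ge K}\|x_k'-x_k\|^2\le CR_K.$$
Letting $K\to\infty$, we obtain the equicontinuity.

For the converse, suppose first that $B$ is unbounded, and take $\Phi=0$ and $\Psi=\|\cdot\|$. Then $\|Ty-y\|\le s$ for all $y$. For each $k$, the distance $\|x_k-x\|$ is thus bounded independently of $x$, and $\sup_{x\in B}\Theta(x_k)=+\infty$.

Suppose next that $B$ is bounded but not relatively compact. Then there is $\varepsilon>0$ such that $B$ is not contained in the $\varepsilon$-neighborhood of any finite-dimensional subspace. The Gram--Schmidt procedure yields points $x^{(i)}\in B$ and an orthonormal sequence $(f_i)_{i\ge1}$ with $\langle x^{(i)},f_i\rangle\ge\varepsilon$. Take
$$\Psi=0\qquad\hbox{and}\qquad\Phi(w)=\frac1{8s}\sum_{i\ge1}\frac{\langle w,f_i\rangle^2}{i^2},$$
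so that $L=1/(4s)$. Start from $x^{(i)}$. The coordinate $b_k=\langle x_k,f_i\rangle$ follows \eqref{algo} for the scalar problem with $\theta(b)=b^2/(8i^2)$. By \eqref{E:W}, the energy $W_k$ of this scalar problem is nonincreasing, so $|b_k-b_{k-1}|\le b_1/(2i)$. Hence $b_i\ge b_1/2\ge\varepsilon/2$, and $i^2\theta(x_i)\ge\varepsilon^2/32$. Since $i$ is arbitrary, \eqref{E:uniform} fails.\hfill$\blacksquare$

\begin{remark}
The proof shows that the series $\sum k\theta_k$ and $\sum k\|v_k\|^2$ converge uniformly on compact sets, and that the limit in Theorem \ref{T:compare}(ii) is uniform there. By equicontinuity and weak lower-semicontinuity of the norm, the weak limit of $(x_k)$ is a norm-continuous function of $x$.
\end{remark}

\begin{remark}
If the iterates are known to converge strongly, as in finite dimension, the limit can serve as a fixed anchor, and the direct part of Theorem \ref{T:uniform} follows from the estimates of \cite{AP}. The moving anchor is what removes this assumption.
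\end{remark}

\subsection{Strong convergence of the sequence}

The same two facts identify the problems on which the accelerated method converges in norm.

\begin{Theorem}\label{T:strong}
Assume {\rm(H)} and let $\alpha>3$. The following are equivalent:
\begin{itemize}
\item[(a)] for every $x\in\Hs$, the sequence generated by \eqref{algo} converges strongly;
\item[(b)] for every $x\in\Hs$, the sequence $(T^nx)$ converges strongly;
\item[(c)] every solution of $\dot u(t)+\partial\Theta(u(t))\ni0$ converges strongly as $t\to+\infty$.
\end{itemize}
In particular, {\rm(a)} does not depend on $\alpha$, on $s$, or on the way $\Theta$ is split.
\end{Theorem}

\begin{proof}
Recall from \cite{Bre} that the inclusion in (c) has a solution issued from each point of the closure of $\dom\Psi$. The function $\Theta(u(t))$ is finite and nonincreasing for $t>0$, and
$$\frac d{dt}\frac12\|u(t)-w\|^2\le\Theta(w)-\Theta(u(t))\qquad\hbox{for almost every }t.$$
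Integrating, we see that $u_n=u(ns)$ is a descent sequence whenever $u(0)\in\dom\Psi$.

Assume (b) or (c). For each $K\ge2$, there is then a strongly convergent descent sequence with $u_0=x_K$. Fact \ref{F:fast} gives
$$\limsup_{j,k\to\infty}\|x_j-x_k\|\le2\sqrt{33R_K}.$$
By Fact \ref{F:zero}, $(x_k)$ is a Cauchy sequence, which proves (a).

Assume (a), and let $(u_n)$ be any descent sequence. By \eqref{E:V}, $\tau_N=\sum_{n\ge N}\theta(u_n)$ tends to zero. Start \eqref{algo} from $x=u_N$, and let $x^*\in S$ be its strong limit. Facts \ref{F:slow} and \ref{F:fast}, with $K=1$ and the descent sequence $(u_{N+n})_n$, give $\|x_k-u_{N+k^2-1}\|^2\le C\tau_N$ for all $k\ge1$. Since $\|u_n-x^*\|$ is nonincreasing, we get $\lim_n\|u_n-x^*\|^2\le C\tau_N$. Therefore
$$\limsup_{m,n\to\infty}\|u_m-u_n\|^2\le4C\tau_N$$
for every $N$, and $(u_n)$ converges strongly to a point in $S$. The choice $u_n=T^{n+1}x$ gives (b). The choice $u_n=u((n+1)s)$ gives (c), because the distance from $u(t)$ to each minimizer is nonincreasing.
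\end{proof}

\begin{remark}\label{R:even}
Every condition on the problem that ensures (b) or (c) now applies to \eqref{algo}. For instance, (b) holds when $\Theta$ is even, by Bruck's argument \cite{Bru}. Indeed, \eqref{E:ds} with $w=-u_m$ shows that $\|u_n+u_m\|$ is nonincreasing in $n\le m$. Hence $2\|u_m\|\le\|u_n+u_m\|$, and so $\|u_n-u_m\|^2\le2\|u_n\|^2-2\|u_m\|^2$, which makes $(u_n)$ a Cauchy sequence.

In the other direction, every counterexample to (b) or (c) is, without any change in the function, a counterexample to (a) for all $\alpha>3$. This applies to Baillon's function \cite{Bai} and to Hundal's pair of convex sets \cite{Hun}. In the latter case, $\Psi$ is the indicator function of one set, $\Phi$ is half the squared distance to the other, and $s=1$.
\end{remark}

\subsection{The case $\alpha=3$}\label{S:three}

For $\alpha=3$, Ryu \cite{Ryu} showed that the continuous-time analogue of $\sum k\theta_k$ may be infinite, in a planar example where the trajectory still converges. In infinite dimension, the accelerated and the ordinary methods can have different modes of convergence.

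\begin{Theorem}\label{T:three}
Let $\alpha=3$, $s=1$ and $\Phi=0$. There exist an even, Lipschitz continuous, convex function $\Psi$ on a separable Hilbert space, with $\min\Psi=\Psi(0)=0$, and an initial point, for which the sequence generated by \eqref{algo} satisfies
$$x_k\rightharpoonup0,\qquad\lim_{k\to\infty}\|x_k\|=1\qquad\hbox{and}\qquad\lim_{k\to\infty}k^2\Psi(x_k)>0.$$
On the other hand, every orbit of $T$ converges strongly.
\end{Theorem}

\begin{proof}
The last assertion follows from Remark \ref{R:even}. For the others we prescribe the sequence first and build the function afterwards, as is done for a different purpose in \cite{SW,YDD}.

\smallskip
{\it Step 1: a curve on the unit sphere.} For $a>0$ and $t>0$, let $X(t)\in L^2(\R)$ be the function $\zeta\mapsto(2a/\pi)^{1/4}e^{-a(\zeta-\ln t)^2}$. Then $X(t)\rightharpoonup0$ as $t\to\infty$, and
$$\langle X(t),X(t')\rangle=\kappa(t/t'),\qquad\hbox{where}\quad\kappa(r)=e^{-\frac a2(\ln r)^2}.$$
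We have $\kappa(1)=1$, $\kappa'(1)=0$, $\kappa''(1)=-a$ and $\kappa'''(1)=3a$. Writing $\ell=\ln r$, set
$$H_0(r):=-\kappa''(r)-\frac3r\kappa'(r)=a(1+2\ell-a\ell^2)e^{-2\ell-a\ell^2/2}.$$
Then $H_0(1)=a$, $H_0'(1)=0$ and $H_0''(1)=-a(3a+4)$. As $a\to\infty$, the function $\zeta\mapsto a^{-1}H_0(e^{\zeta/\sqrt a})$ converges uniformly on $\R$ to $(1-\zeta^2)e^{-\zeta^2/2}$, whose minimum is $-2e^{-3/2}>-\frac12$. Since also $1+2\ell-a\ell^2\le e^{2\ell-a\ell^2}$, we can fix $a$ so large that
\begin{equation}\label{E:H0}
-\frac a2\le H_0(r)\le ae^{-\frac{3a}2(\ln r)^2}\qquad\hbox{for all }r>0.
\end{equation}

\smallskip
{\it Step 2: the tail of the sequence.} Let $c=-a-\frac43$. For large $k$, define $\xi_k=X(k+c)$ and
$$g_k=\xi_k+\frac{k-1}{k+2}(\xi_k-\xi_{k-1})-\xi_{k+1}=-(\xi_{k+1}-2\xi_k+\xi_{k-1})-\frac3{k+2}(\xi_k-\xi_{k-1}).$$
We claim that, if $K$ is large enough,
\begin{equation}\label{E:dominant}
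|\langle g_j,\xi_{k+1}\rangle|\le\langle g_k,\xi_{k+1}\rangle\qquad\hbox{for all }j,k\ge K.
\end{equation}
Put $h=1/(k+1+c)$ and $r=(j+c)h$, so that $r-(1-h)=(j-k)h$. Then $\langle g_j,\xi_{k+1}\rangle=h^2H(r,h)$, where
$$H(r,h)=-\int_{-1}^1(1-|\tau|)\kappa''(r+\tau h)\,d\tau-\frac3{r+(2-c)h}\int_0^1\kappa'(r-\tau h)\,d\tau.$$
We must show that $|H(r,h)|\le H(1-h,h)$.

The function $H$ is smooth near $(1,0)$, with $H(r,0)=H_0(r)$ and
$$\partial_hH(r,0)=\frac{3(2-c)}{r^2}\kappa'(r)+\frac3{2r}\kappa''(r).$$
Hence $\partial_r\partial_hH(1,0)=3ac$, which equals $H_0''(1)$ by our choice of $c$. Together with $H_0'(1)=0$, this gives $\partial_rH(1-h,h)=\mathcal O(h^2)$. Choose $\eta\in(0,1)$ such that $\partial_r^2H\le-2a^2$ for $|r-1|\le\eta$ and $0\le h\le\eta$. If $K$ is large, $|r-1|\le\eta$ and $j\ne k$, Taylor's formula gives
$$H(r,h)-H(1-h,h)\le\mathcal O(h^2)\,|j-k|h-a^2|j-k|^2h^2<0.$$

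The functions $\kappa''(r)$ and $\kappa'(r)/r$ tend to zero at $0$ and at $+\infty$, so they are bounded and uniformly continuous as functions of $\ln r$. Since $h/r\le1/(K+c)$, it follows that $H(r,h)-H_0(r)\to0$ and $H(1-h,h)\to a$ as $K\to\infty$, uniformly in $j,k\ge K$. For large $K$, \eqref{E:H0} therefore gives $H(r,h)<H(1-h,h)$ when $|r-1|>\eta$, and $H(r,h)>-H(1-h,h)$ in all cases. This proves \eqref{E:dominant}.

Fix such a $K\ge2$. The seminorm $N(\xi)=\sup_{j\ge K}|\langle g_j,\xi\rangle|$ is continuous, because $\|g_j\|\le4$. By \eqref{E:dominant}, for $k\ge K$,
\begin{equation}\label{E:N}
g_k\in\partial N(\xi_{k+1})\qquad\hbox{and}\qquad N(\xi_{k+1})=h^2H(1-h,h)\sim ak^{-2}.
\end{equation}

\smallskip
{\it Step 3: starting from rest.} Let $\Hs=L^2(\R)\times\R$, and let $\rho>0$ be a parameter. Set
$$x_k=\Big(\xi_k,\frac\rho{k(k+1)}\Big)\qquad\hbox{for }k\ge K-1.$$
Define $\lambda_1=0$ and $\lambda_{k+1}=1+\frac{k-1}{k+2}\lambda_k$, and put
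$$q=\frac{x_{K-1}-x_K}{\lambda_K},\qquad x_k=x_K+\Big(\sum_{i=k+1}^K\lambda_i\Big)q\quad\hbox{for }0\le k\le K.$$
The two definitions agree at $K-1$ and $K$, and $x_0=x_1$. With $y_k$ as in \eqref{algo}, a direct computation gives
\begin{equation}\label{E:residual}
y_k-x_{k+1}=q\quad\hbox{for }1\le k<K,\qquad y_k-x_{k+1}=(g_k,0)\quad\hbox{for }k\ge K.
\end{equation}
Extend $N$ to $\Hs$ by ignoring the last coordinate, and let
$$A(w)=N(x_K)+\langle q,w-x_K\rangle,\qquad\Psi(w)=\max\{N(w),A(w),A(-w)\}.$$
This function is even, convex, nonnegative and Lipschitz continuous.

The first components of $q$ and of the $x_k$ are bounded and do not depend on $\rho$. Their last components are $\rho q_0$ and $\rho\omega_k$, where $q_0>0$ and $\omega_1>\omega_2>\dots>0$ do not depend on $\rho$. Consequently, as $\rho\to\infty$ and uniformly in $k\ge1$,
$$A(\pm x_k)=q_0\rho^2(\pm\omega_k-\omega_K)+\mathcal O(1),\qquad A(0)=-q_0\rho^2\omega_K+\mathcal O(1).$$
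For large $\rho$, we thus have $\Psi(0)=0$, $\Psi(x_k)=A(x_k)$ for $1\le k\le K$, and $\Psi(x_k)=N(x_k)$ for $k>K$. By \eqref{E:N} and \eqref{E:residual}, $y_k-x_{k+1}\in\partial\Psi(x_{k+1})$ for all $k\ge1$. So $(x_k)$ is generated by \eqref{algo}, and its stated properties follow from Step 1 and \eqref{E:N}.
\end{proof}

\begin{remark}
The Moreau envelope of $\Psi$ is even and convex, and its gradient $I-\prox_\Psi$ is $1$-Lipschitz. Nesterov's gradient method with $\alpha=3$ and $s=1$, applied to this envelope, generates the same sequence. The quadratic problems of \cite{MPV,BBGM} become even after a translation. Their strong convergence therefore extends to all even problems when $\alpha>3$, by Remark \ref{R:even}, but not when $\alpha=3$.
\end{remark}

\subsection{Stability under summable errors}

We return to $\alpha>3$, and replace the second line of \eqref{algo} by
\begin{equation}\label{E:inexact}
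x_{k+1}=\prox_{s\Psi}\big(y_k-s\nabla\Phi(y_k)+e_k\big).
\end{equation}
Let $\mathcal G$ be the Banach space of sequences $e=(e_k)$ in $\Hs$ with finite norm $\sum_{k\ge1}k\|e_k\|$. This is the tolerance under which \eqref{E:AP} is obtained in \cite{AP}.

\begin{Theorem}\label{T:errors}
Assume {\rm(H)}, let $\alpha>3$, and consider the iteration \eqref{E:inexact} with $e\in\mathcal G$. The limits in \eqref{E:uniform} are uniform for $(x,e)$ in any compact subset of $\Hs\times\mathcal G$, the maps $(x,e)\mapsto x_k$ are equicontinuous, and Theorem \ref{T:compare}{\rm(ii)} remains true. If the equivalent conditions of Theorem \ref{T:strong} hold, then $(x_k)$ converges strongly.
\end{Theorem}

\begin{proof}
Inequality \eqref{E:descent} involves only differences of values, and does not require a minimizer. Applied to $\Phi-s^{-1}\langle e_k,\cdot\rangle$, it shows that the descent inequality for step $k$ holds with $\langle e_k,x_{k+1}-w\rangle$ added on the right. The right-hand sides of \eqref{E:M} and \eqref{E:main} thus acquire the terms
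$$(k+1)^2\langle e_k,v_{k+1}\rangle\le3k\|e_k\|\sqrt{M_{k+1}}\quad\hbox{and}\quad t_k\langle e_k,z_{k+1}-\bar u_{k+1}\rangle\le3k\|e_k\|\sqrt{\mathcal E_{k+1}},$$
respectively. Each of \eqref{E:M}, \eqref{E:fast} and \eqref{E:slow} now has the form
$$\mathcal L_{k+1}+a_k\le\mathcal L_k+b_k+6k\|e_k\|\sqrt{\mathcal L_{k+1}},$$
with the same nonnegative terms $\mathcal L_k$, $a_k$ and $b_k$ as before. Put
$$\varepsilon_K=\sum_{k\ge K}k\|e_k\|,\qquad\beta=\mathcal L_K+\sum_{k\ge K}b_k,\qquad\Lambda=\max_{K\le k\le n}\mathcal L_k.$$
Both $\Lambda$ and $\sum_{K\le k<n}a_k$ are at most $\beta+6\varepsilon_K\sqrt\Lambda\le\beta+18\varepsilon_K^2+\Lambda/2$. Hence both are at most $2\beta+36\varepsilon_K^2$, for every $n$.

It follows that Facts \ref{F:mech}, \ref{F:fast} and \ref{F:slow} hold with larger constants and with $C\varepsilon_K^2$ added on the right. Since $\varepsilon_K\to0$, Fact \ref{F:zero} follows as before. Finally, $x_k$, $\theta_k$ (for $k\ge2$) and $\varepsilon_K$ are continuous functions of $(x,e)$. The proofs of the direct part of Theorem \ref{T:uniform}, of Theorem \ref{T:compare}(ii), and of the implication from (b) to (a) in Theorem \ref{T:strong} now apply with $R_K+\varepsilon_K^2$ in place of $R_K$.
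\end{proof}

\end{document}
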